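# WHEN A MIXING SAMPLE BEATS AN INDEPENDENT ONE: CONVERGENCE RATE OF EMPIRICAL SOLUTIONS UNDER JOINT CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependence in a sample is usually treated as a loss. We ask whether a stationary sample with the correct marginal law and summable $\phi$-mixing coefficients can make the empirical solution of a chance constrained program converge with a better exponent than an independent sample does. We consider smooth programs with a deterministic cost, a constraint Jacobian of full rank and a second-order condition at the unique solution. The $\ell$ random right-hand sides have a smooth density, bounded above and below on a box.

For $\ell\geqslant2$, independent samples give a squared error of order $N^{-2/3}$. For $\ell\geqslant3$ we prove that no sample of the above kind improves this order. The case $\ell=2$ is exceptional. An explicit uniformly ergodic Markov chain, depending only on the distribution and the probability level, gives $N^{-3/4+o(1)}$. Samples adapted to the solution reach every exponent below $1$, and no sample exceeds $1$. The error of the optimal value is of order $N^{-1/2}$ in all cases.

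**Key words:** stochastic programming, chance constraints, empirical estimates, $\phi$-mixing, cube root asymptotics, antithetic sampling.

## 1. Introduction

Let $\xi$ be a random vector in the Euclidean space $E_\ell$ with law $F$. Let $X\subset E_n$ be compact, let $g:X\to E_1$ and $f=(f_1,\dots,f_\ell):X\to E_\ell$ be continuous, and let $\alpha\in(0,1)$. Put $G(y)=P\{\xi\geqslant y\}$, with the inequality understood componentwise. The chance constrained problem with random right-hand side is to find

$$v=\min\{g(x):\ x\in X,\ G(f(x))\geqslant\alpha\}.\tag{1}$$

Given vectors $\xi^1,\dots,\xi^N$ with common law $F$, let $P_N$ be their empirical measure and $G_N(y)=P_N\{z:z\geqslant y\}$. Replacing $G$ by $G_N$ in (1) gives an empirical optimal value $v_N$ and an empirical solution $x_N$, for which we take any measurable selection. Let $\bar x$ solve (1).

Kaňková and Lachout [10] looked for the values $\beta>0$ such that

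$$P\{N^\beta\|x_N-\bar x\|^2>t\}\to0\quad\text{for every }t>0.\tag{2}$$

Under convexity assumptions, and allowing a random cost, they obtained $\beta<1/(2\ell)$ for independent samples. For $\phi$-mixing samples with summable coefficients they obtained $\beta<1/((n+2)\ell)$. In their discussion of problems with penalty they express the belief that the interval for $\beta$ cannot be enlarged, at least for independent samples. This qualification suggests the question studied here: *can a mixing sample give a larger interval in (2) than an independent one?*

The upper bounds have since improved. The Hölder stability estimates of Henrion and Römisch [6] lead to $\beta<1/2$. For smooth problems, the cube root method of Kim and Pollard [12] gives $\beta<2/3$, and Seo and Otsu [14] extended that method to absolutely regular data. We do not regard the exponent $2/3$ for independent samples as new. Quasi-Monte Carlo designs can accelerate empirical estimates [7], but they are not stationary mixing sequences. We know of no earlier result that decides whether mixing dependence can change the cube root exponent for (1).

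Under assumptions i–iii of Section 2, the supremum of the values $\beta$ in (2) is as follows.

| number of constraints | independent sample | Markov chain of Definition 3 | supremum over all samples with $\sum\phi(k)<\infty$ |
|---|---|---|---|
| $\ell=1$ | $1$ | – | $1$ |
| $\ell=2$ | $2/3$ | $3/4$ | $1$ |
| $\ell\geqslant3$ | $2/3$ | – | $2/3$ |

The reason is geometric. Near the solution, $G_N-G$ behaves like a sum of $\ell$ rough functions of one variable each, and the cube root rate comes from the roughness of this sum along the surface $G=\alpha$. Two rough functions can cancel along a curve. Three can cancel along a surface only if they are approximately additive, and mixing excludes this.

The cancellation is a form of antithetic sampling [5]. It works by telescoping, the usual source of degenerate limit variances [8]. The error that remains has the order found by Bahadur and Kiefer for sample quantiles [1, 11].

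## 2. Some auxiliary definitions

DEFINITION 1. Let $\{\xi^k\}_{k=-\infty}^\infty$ be strictly stationary with marginal law $F$. Let $\phi(k)$ be the supremum of $|P(B\mid A)-P(B)|$ over $A\in\sigma(\xi^j,j\leqslant0)$ with $P(A)>0$ and $B\in\sigma(\xi^j,j\geqslant k)$. The sample is *admissible* if $\sum_k\phi(k)<\infty$, and *geometrically mixing* if $\phi(k)$ decreases exponentially.

Admissibility is equivalent to the mixing condition used in [10].

DEFINITION 2. The *exponent* of a sample for problem (1) is the supremum of the values $\beta$ for which (2) holds.

We use the following assumptions.

i) $F$ has a density $h$ that vanishes outside $Z=\prod_{i=1}^\ell[0,c_i]$ and satisfies $0<\vartheta_1\leqslant h\leqslant\vartheta_2$ on $Z$.

ii) The density is continuously differentiable on $Z$. Problem (1) has a unique solution $\bar x$, which is interior to $X$. The point $\bar y=f(\bar x)$ is interior to $Z$, and $G(\bar y)=\alpha$. The functions $g,f$ are twice continuously differentiable near $\bar x$, and the Jacobian of $f$ at $\bar x$ has rank $\ell$.

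iii) For some $\lambda>0$ the gradient of $g-\lambda\,G\circ f$ vanishes at $\bar x$, and its Hessian there is positive definite on the hyperplane orthogonal to $\nabla(G\circ f)(\bar x)$.

REMARK. As in [10], suppose that $g$ is strongly convex, the $f_i$ are convex and $F$ is logarithmic concave. Then $\log G\circ f$ is concave [13], so the Hessian condition in iii is automatic. A simple example of i–iii is the uniform law on $X=[0,1]^\ell$ with $f(x)=x$ and $g(x)=-\sum x_i$.

We write

$$e_N=G_N-G,\qquad y_N=f(x_N),\qquad \varepsilon_N=N^{-3/4}(\log N)^{1/2}.$$

"With high probability" means with probability tending to one. The positive constants $c,C$ may change from line to line and do not depend on $N$.

Now let $\ell=2$ and let i hold. Define $a_i<c_i$ by $G(a_1,0)=G(0,a_2)=\alpha$. On $R=[0,a_1]\times[0,a_2]$ the difference quotients of $G$ in each variable lie between two negative constants. Hence the level curve $\Gamma=\{y\in Z:G(y)=\alpha\}$ is the graph of a decreasing bi-Lipschitz bijection $\gamma:[0,a_1]\to[0,a_2]$. Put

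$$\begin{aligned}
A_0&=\{z\in Z:\ z_2\geqslant a_2\},\\
A_1&=\{z\in Z:\ z_1<a_1,\ z_2\geqslant\gamma(z_1)\},\\
A_2&=\{z\in Z:\ z_2<a_2,\ z_1\geqslant\gamma^{-1}(z_2)\}.
\end{aligned}$$

DEFINITION 3. The *level chain* of $(F,\alpha)$ is the stationary Markov chain with the following transitions.

1. From $z\in A_1$ it moves to $(w,\gamma(z_1))$, where $w$ has density proportional to $h(\cdot,\gamma(z_1))$ on $[z_1,c_1]$.
2. From $z\notin A_1$ it moves to a point with law $F(\cdot\mid Z\setminus A_2)$.

A point $z$ above $\Gamma$ dominates an arc of $\Gamma$. The chain starts each arc where the previous one ended, until the whole curve has been covered.

## 3. Main results

We first treat arbitrary admissible samples and then the case of two constraints.

### a) Arbitrary samples

**Theorem 1.** *Let i–iii hold. The exponent of every admissible sample lies in $[2/3,1]$. It equals $1$ if $\ell=1$. It equals $2/3$ if $\ell\geqslant3$, and also if $\ell=2$ and the sample is independent.*

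*Proof.* With high probability $|G(y_N)-\alpha|\leqslant C\|x_N-\bar x\|$. The assertions therefore follow from the next two theorems. ∎

**Theorem 2.** *Let i–iii hold and let the sample be admissible. Then $\|x_N-\bar x\|=O_P(N^{-1/3})$, and $\|x_N-\bar x\|=O_P(N^{-1/2})$ if $\ell=1$. The variables $N^{1/2}e_N(\bar y)$ converge in law to a centred normal variable with positive variance, and*

$$v_N-v=-\lambda e_N(\bar y)+O_P(N^{-2/3}),\qquad G(y_N)-\alpha=-e_N(\bar y)+O_P(N^{-2/3}).\tag{3}$$

**Theorem 3.** *Let i–iii hold. Suppose that $\ell\geqslant3$ and the sample is admissible, or that $\ell=2$ and the sample is independent. Then for some $c>0$*

$$\liminf_{N\to\infty}P\{\|x_N-\bar x\|\geqslant cN^{-1/3}\}>0.$$

In Theorem 3 the admissible sample may be designed with full knowledge of the problem and its solution.

### b) Two constraints

**Theorem 4.** *Let $\ell=2$ and let i–iii hold. The level chain has exponent exactly $3/4$. The supremum of the exponents of all admissible samples is $1$.*

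*Proof.* Combine Theorem 1 with the next two theorems. ∎

**Theorem 5.** *Let $\ell=2$ and let i hold. The level chain has marginal law $F$ and is geometrically mixing. Almost surely,*

$$\sup_{y\in\Gamma}|G_N(y)-P_N(A_0)|\leqslant 2/N\quad\text{for all }N.\tag{4}$$

*If moreover ii and iii hold, then*

$$\|x_N-\bar x\|^2=O_P\big(N^{-3/4}(\log N)^{1/2}\big),\tag{5}$$

$$P\{\|x_N-\bar x\|^2\geqslant N^{-3/4-\varepsilon}\}\to1\quad\text{for every }\varepsilon>0.\tag{6}$$

The chain does not depend on $g$, $f$ or $X$. One sample therefore serves all problems satisfying ii and iii with the given $F$ and $\alpha$.

**Theorem 6.** *Let $\ell=2$, let i–iii hold and let $0<\kappa\leqslant1/4$. There is a geometrically mixing sample with marginal law $F$, depending on $F,\alpha,\bar y$ and $\kappa$, for which $\|x_N-\bar x\|=O_P(N^{-1/2+\kappa})$.*

Theorems 2, 3, 5 and 6 are proved in the Appendix.

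## 4. Appendix

We begin with three auxiliary assertions.

**Lemma 1.** *Let the sample be admissible. For a Borel set $A$ put $p=F(A)$ and $S=N(P_N(A)-p)$. The following hold with constants independent of $A$ and $N$.*

a) *$ES^2\leqslant CNp$.*

b) *There is $p_0>0$ such that $ES^2\geqslant Np/2$ whenever $p\leqslant p_0$.*

c) *If $q\geqslant2$, $p\leqslant\delta$ and $N\delta\geqslant1$, then $E|S|^q\leqslant C_q(N\delta)^{q/2}$.*

d) *Let $\ell=2$, let i hold and let the sample be geometrically mixing. With high probability, all rectangles $A$ with sides parallel to the axes satisfy*

$$|P_N(A)-F(A)|\leqslant C\Big(\frac{F(A)\log N}{N}\Big)^{1/2}+\frac{C\log^2N}{N}.$$

*Proof.* The covariance of $1_A(\xi^0)$ and $1_A(\xi^k)$ lies between $-p\min(p,\phi(k))$ and $p\,\phi(k)$. This gives a). It also gives b), since $\sum_k\min(p,\phi(k))\to0$ as $p\to0$.

For c) we use Theorem 1.1 of Shao [15]. It implies that a centred stationary sequence $(\eta_k)$ whose maximal correlation coefficients satisfy $\sum_j\rho(2^j)^{2/q}<\infty$ obeys

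$$E\Big|\sum_{k\leqslant N}\eta_k\Big|^q\leqslant C\big((NE\eta_1^2)^{q/2}+NE|\eta_1|^q\big),$$

with $C$ depending only on $q$ and $\rho(\cdot)$. The condition holds because $\rho(k)\leqslant2\phi(k)^{1/2}\leqslant Ck^{-1/2}$ by [2, §20] and the monotonicity of $\phi$.

For d), cut the sample into blocks of length $d=\lceil C\log N\rceil$. The joint law of the odd blocks is within $N\phi(d)$ of the product law in total variation, and the same holds for the even blocks. By a) and Bernstein's inequality, the asserted bound fails for a fixed $A$ with probability at most $N^{-10}$, if the constants are large. Apply this to the $O(N^4)$ rectangles of a grid with mesh $1/N$. Any other rectangle lies between two of these whose probabilities differ by $O(1/N)$. ∎

**Lemma 2.** *Let i hold and let the sample be admissible. For $y\in E_\ell$ and $\delta\geqslant1/N$,*

$$E\sup_{\|y'-y\|\leqslant\delta}|e_N(y')-e_N(y)|\leqslant C(\delta/N)^{1/2}.$$

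*In particular, $\sup|e_N|=O_P(N^{-1/2})$.*

*Proof.* The symmetric difference of the orthants with vertices $y',y''$ has probability at most $C\|y'-y''\|$. Cover $y+[-\delta,\delta]^\ell$ by grids of mesh $\delta_j=2^{-j}\delta$, $0\leqslant j\leqslant J$, where $J$ is the last index with $\delta_J\geqslant(\delta/N)^{1/2}$. Note that $N\delta_J\geqslant1$.

Round $y'$ downwards on each grid. At level $j$ this produces $O(2^{j\ell})$ different increments of $e_N$. By Lemma 1c with $q=2\ell+2$, the expectation of their maximum modulus is at most $C2^{j\ell/q}(\delta_j/N)^{1/2}$. These bounds sum to at most $C(\delta/N)^{1/2}$.

By monotonicity of $G_N$, the error of the last rounding is at most $C\delta_J$ plus the modulus of the increment of $e_N$ along the diagonal of a level-$J$ cell. That increment is bounded in the same way. The final assertion follows by taking $y=0$ and $\delta$ equal to the diameter of $Z$. ∎

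**Lemma 3.** *Let i–iii hold and let the sample be admissible. Then $x_N\to\bar x$ in probability, $G(y_N)-\alpha=O_P(N^{-1/2})$, and with high probability $\|x_N-\bar x\|\leqslant C\|y_N-\bar y\|$. Further,*

$$v_N\geqslant v-\lambda e_N(y_N)+c\|x_N-\bar x\|^2-O_P(1/N).\tag{7}$$

*Every $y$ in a fixed neighbourhood of $\bar y$ with $G_N(y)\geqslant\alpha$ satisfies*

$$v_N\leqslant v+\lambda(G(y)-\alpha)+C\|y-\bar y\|^2.\tag{8}$$

*Every nonrandom sequence $y'_N\to\bar y$ with $G(y'_N)=\alpha$ satisfies*

$$v_N\leqslant v-\lambda e_N(y'_N)+C\|y'_N-\bar y\|^2+O_P(\varepsilon_N).\tag{9}$$

*Proof.* By iii, adding a large multiple of $(G\circ f-\alpha)^2$ to $g-\lambda G\circ f$ makes the Hessian at $\bar x$ positive definite. So, for $x$ near $\bar x$ and $t=G(f(x))-\alpha$,

$$c\|x-\bar x\|^2-Ct^2\leqslant g(x)-v-\lambda t\leqslant C\|x-\bar x\|^2.\tag{10}$$

By the rank condition, $f$ has a Lipschitz right inverse $s$ near $\bar y$ with $s(\bar y)=\bar x$. Applying (10) to $s(y)$ gives (8).

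All partial derivatives of $G$ are negative at $\bar y$. For $y$ near $\bar y$ and small $t$, let $y[t]$ be the point at which $G=\alpha+t$ on the line through $y$ with direction $(1,\dots,1)$. Then $\|y[t]-y\|\leqslant C|G(y)-\alpha-t|$.

Put $\eta_N=\sup|e_N|$. Using $\bar y[\eta_N]$ in (8) shows that, with high probability, the empirical problem is feasible and $v_N\leqslant v+C\eta_N$. Also $G(y_N)\geqslant\alpha-\eta_N$. Compactness and uniqueness give $x_N\to\bar x$, and then (10) gives $G(y_N)-\alpha=O_P(N^{-1/2})$. Inequality (7) follows from (10) and $G(y_N)-\alpha\geqslant-e_N(y_N)$.

The point $s(y_N)$ is empirically feasible, so $g(x_N)\leqslant g(s(y_N))$. Applying (10) to both points gives $\|x_N-\bar x\|\leqslant C\|y_N-\bar y\|$.

Finally, let $r_N$ be the supremum of $|e_N(y)-e_N(y'_N)|$ over the ball $\|y-y'_N\|\leqslant N^{-1/2}\log N$. By Lemma 2, $r_N=O_P(\varepsilon_N)$. With high probability $y=y'_N[r_N-e_N(y'_N)]$ lies in this ball, and then $G_N(y)\geqslant\alpha$. Now (8) gives (9). ∎

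Combining (7) and (9), we obtain

$$c\|x_N-\bar x\|^2\leqslant\lambda\big(e_N(y_N)-e_N(y'_N)\big)+C\|y'_N-\bar y\|^2+O_P(\varepsilon_N).\tag{11}$$

*Proof of Theorem 2.* We use the shell argument of [12]. Take $y'_N=\bar y$ in (11). With high probability the last term is less than $N^{-2/3}$.

Suppose that $2^j\leqslant N^{1/3}\|x_N-\bar x\|<2^{j+1}$ with $j$ large. Then $e_N-e_N(\bar y)$ exceeds $c4^jN^{-2/3}$ somewhere within distance $C2^jN^{-1/3}$ of $\bar y$. By Lemma 2 this has probability at most $C2^{-3j/2}$. Summation over $j$ gives $\|x_N-\bar x\|=O_P(N^{-1/3})$.

Lemma 2 now gives $e_N(y_N)-e_N(\bar y)=O_P(N^{-2/3})$, and (3) follows from (7), (9) and (10). If $\ell=1$, then $|y_N-\bar y|\leqslant C|G(y_N)-\alpha|$ near $\bar y$, so Lemma 3 gives the rate $N^{-1/2}$.

The remaining assertion follows from two classical arguments [3, 4]. Put $\eta_k=1\{\xi^k\geqslant\bar y\}-\alpha$ and

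$$H_k=\sum_{j>k}E(\eta_j\mid\xi^i,\ i\leqslant k).$$

The series converges uniformly, since its terms are bounded by $\phi(j-k)$. The variables $d_k=\eta_k+H_k-H_{k-1}$ are bounded, stationary, ergodic martingale differences. Hence $N^{1/2}e_N(\bar y)$ is asymptotically normal with variance $Ed_1^2$. If this variance were zero, we would have $e^{2\pi iH_k}=e^{2\pi i\alpha}e^{2\pi iH_{k-1}}$. The shift of a mixing sequence cannot have the eigenvalue $e^{2\pi i\alpha}\neq1$. ∎

The next lemma is where three constraints differ from two.

**Lemma 4.** *Under the assumptions of Theorem 3 there are $c,K>0$ with the following property. For every sufficiently small $\delta>0$ and every $N$ there is a point $y$ such that*

$$G(y)=\alpha,\qquad\|y-\bar y\|\leqslant K\delta,\qquad N\,E\big(e_N(y)-e_N(\bar y)\big)^2\geqslant c\delta.$$

*Proof.* For an independent sample and $G(y)=\alpha$, the last quantity equals the probability of the symmetric difference of the two orthants. This is at least $c\|y-\bar y\|$, which settles the case $\ell=2$.

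Let $\ell\geqslant3$ and $w_i=-\partial_iG(\bar y)>0$. For $t\in E_\ell$ put

$$B(t)=N^{1/2}\big(e_N(\bar y+(t_1/w_1,\dots,t_\ell/w_\ell))-e_N(\bar y)\big),$$

and let $B_i$ be the restriction of $B$ to the $i$-th axis. Write $\|\cdot\|_2$ for the $L^2$ norm. Each $B_i(u)$ is, up to sign, a normalised centred count of a single slab. By Lemma 1a and 1b, for small $u$,

$$c|u|^{1/2}\leqslant\|B_i(u)\|_2\leqslant C|u|^{1/2}.\tag{12}$$

The difference $B(t)-\sum_iB_i(t_i)$ is the normalised centred sum of a bounded integer-valued function. This function vanishes unless at least two coordinates of its argument are within $C\|t\|$ of those of $\bar y$. By Lemma 1a, the difference has norm at most $C\|t\|$.

If $\sum t_i=0$, the point defining $B(t)$ is within $C\|t\|^2$ of the surface $G=\alpha$. Moving it onto the surface changes $B(t)$ by at most $C\|t\|$ in norm.

Fix an integer $k$. Let $\mu$ be the supremum of $N^{1/2}\|e_N(y)-e_N(\bar y)\|_2$ over the points of the surface with $\|y-\bar y\|\leqslant K\delta$, where $K$ is a sufficiently large multiple of $k$. We have shown that

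$$\|B_1(t_1)+B_2(t_2)+B_3(t_3)\|_2\leqslant\mu':=\mu+Ck\delta$$

whenever $t_1+t_2+t_3=0$ and $|t_i|\leqslant k\delta$. Take the four triples

$$(u+\delta,0,-u-\delta),\quad(u,\delta,-u-\delta),\quad(\delta,0,-\delta),\quad(0,\delta,-\delta)$$

with signs $+,-,-,+$. The terms with $B_2$ and $B_3$ cancel, and we get

$$\|B_1(u+\delta)-B_1(u)-B_1(\delta)\|_2\leqslant4\mu',\qquad0\leqslant u\leqslant(k-1)\delta.$$

Hence $\|B_1(k\delta)-kB_1(\delta)\|_2\leqslant4k\mu'$. By (12),

$$4\mu'\geqslant(c-Ck^{-1/2})\delta^{1/2}.$$

Choose first $k$ large and then $\delta$ small. ∎

*Proof of Theorem 3.* Let $y'_N$ be given by Lemma 4 with $\delta=\varepsilon N^{-1/3}$, and put $V=N^{1/2}(e_N(y'_N)-e_N(\bar y))$. Then $EV=0$ and $EV^2\geqslant c\delta$. For large $N$, Lemma 1c gives $EV^4\leqslant C\delta^2$. By Hölder's inequality,

$$2EV^+=E|V|\geqslant(EV^2)^{3/2}(EV^4)^{-1/2}\geqslant c\delta^{1/2}.$$

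The Paley–Zygmund inequality gives a number $b>0$, independent of $\varepsilon$, such that

$$P\{e_N(y'_N)-e_N(\bar y)\geqslant b\varepsilon^{1/2}N^{-2/3}\}\geqslant b.$$

The quadratic term in (11) is at most $C\varepsilon^2N^{-2/3}$. For a sufficiently small fixed $\varepsilon$, (11) therefore yields

$$\liminf P\{e_N(y_N)-e_N(\bar y)\geqslant\tfrac12b\varepsilon^{1/2}N^{-2/3}\}\geqslant b.$$

By Lemma 2, the probability that this event occurs together with $\|y_N-\bar y\|\leqslant\varepsilon'N^{-1/3}$ is at most $C(\varepsilon'/\varepsilon)^{1/2}/b$. This is less than $b/2$ for small $\varepsilon'$. Since $f$ is Lipschitz near $\bar x$, the theorem follows. ∎

From now on $\ell=2$.

*Proof of Theorem 5, except (6).* For $z\in Z$ and $0\leqslant u\leqslant a_1$,

$$1\{z\geqslant(u,\gamma(u))\}=1_{A_0}(z)+1\{z\in A_2,\ \gamma^{-1}(z_2)\leqslant u\}-1\{z\in A_1,\ z_1<u\}.\tag{13}$$

Indeed, if $z_2\geqslant a_2$, both sides equal $1\{z_1\geqslant u\}$. Otherwise both equal $1\{\gamma^{-1}(z_2)\leqslant u\leqslant z_1\}$.

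Integrate (13) with respect to $F$. The left side gives $\alpha$, and $F(A_0)=\alpha$. So the image of $F|_{A_1}$ under $z\mapsto z_1$ equals the image of $F|_{A_2}$ under $z\mapsto\gamma^{-1}(z_2)$. Denote this measure by $\nu$.

It follows that the first transition rule carries $F|_{A_1}$ to $F|_{A_2}$. In particular $F(A_1)=F(A_2)$, so the second rule carries $F|_{Z\setminus A_1}$ to $F|_{Z\setminus A_2}$. Thus $F$ is invariant.

From every state, the next point has first coordinate at least $a_1$ with probability at least some $\eta>0$. Such a point is outside $A_1$. Hence the $j$-step transition law is at least $\eta F(\cdot\mid Z\setminus A_2)$ for all $j\geqslant2$, and $\phi(k)\leqslant(1-\eta)^{\lfloor k/2\rfloor}$. We also note that, given the past, the first coordinate of the next point has a density bounded by a constant. In particular, the first coordinates are almost surely distinct.

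Almost surely, $\xi^{k+1}\in A_2$ if and only if $\xi^k\in A_1$, and in that case $\gamma^{-1}(\xi^{k+1}_2)=\xi^k_1$. When (13) is summed over $\xi^1,\dots,\xi^N$, the last two terms telescope. There remain two boundary terms of opposite signs and at most one term with $\xi_1^k=u$. This proves (4).

For $y\in R$ we use the following notation in the rest of the paper:

$$y=(u,\gamma(u')),\qquad t=t(y)=G(y)-\alpha.$$

We let $W=W(y)$ be the interval with endpoints $u,u'$. Its length $|W|$ lies between constant multiples of $|t|$, and $t$ has the sign of $u'-u$.

Compare $y$ with $(u',\gamma(u'))\in\Gamma$. By (4), for any $\bar y\in\Gamma$,

$$e_N(y)-e_N(\bar y)=\operatorname{sgn}(t)\,(P_N-F)\big(W\times[\gamma(u'),c_2]\big)+O(1/N).\tag{14}$$

Put $r(t)=(|t|\log N/N)^{1/2}$. By Lemma 1d, with high probability,

$$|e_N(y)-e_N(\bar y)|\leqslant Cr(t)+C\log^2N/N\quad\text{for all }y\in R.\tag{15}$$

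Under ii and iii, $\bar y$ is interior to $R$ and $t(y_N)=O_P(N^{-1/2})$. So (5) follows from (15) and (11) with $y'_N=\bar y$. ∎

Relation (6) and Theorem 6 both depend on where the largest fluctuation of $e_N$ is located. Write $\bar y=(\bar u,\gamma(\bar u))$ and

$$T_N=\{t:\ N^{-1/2}/\log N\leqslant|t|\leqslant N^{-1/2}\log N\}.$$

On $T_N$ we have $r(t)\geqslant N^{-3/4}$. For $t\in T_N$ and $1\leqslant j\leqslant N^{1/4}$, let $y^{t,j}$ be the point with

$$u'=\bar u+jN^{-1/2}\log^2N,\qquad G(y^{t,j})=\alpha+t.$$

For large $N$ these points exist, and $\|y^{t,j}-\bar y\|\leqslant CjN^{-1/2}\log^2N$. For fixed $t$ the intervals $W(y^{t,j})$ are disjoint.

**Lemma 5.** *Let i–iii hold and let the sample be admissible. Let $0<b<b'$, let $Y_N\subset R$, and let $K=O(N^{1/8-\eta})$ for some $\eta>0$. Suppose that, with high probability,*

(A) *$e_N(y)-e_N(\bar y)\leqslant b\,r(t)$ for all $y\in Y_N$ with $t=t(y)\in T_N$;*

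(B) *for each multiple $t\in T_N$ of $1/N$ there is $j\leqslant K$ with $e_N(y^{t,j})-e_N(\bar y)\geqslant b'r(t)$.*

*Then $y_N\notin Y_N$ with high probability.*

*Proof.* Put $\bar e=e_N(\bar y)$, $r=r(\bar e)$ and $b''=(b+b')/2$. By Theorem 2, $N^{1/2}\bar e$ has a nondegenerate normal limit. Hence, with high probability, all numbers between $-\bar e/2$ and $-2\bar e$ lie in $T_N$, and $r\geqslant N^{-3/4}$. Also $r/|\bar e|\to0$ in probability.

Let $t$ be the least multiple of $1/N$ with $t\geqslant-\bar e-b''r$. Then $r(t)/r\to1$ in probability. With high probability the point given by (B) satisfies

$$G_N(y^{t,j})\geqslant\alpha+t+\bar e+b'r(t)\geqslant\alpha.$$

Its squared distance from $\bar y$ is $o(N^{-3/4})$, so (8) gives

$$v_N\leqslant v-\lambda\bar e-\lambda b''r+o_P(r).$$

By (3), $t(y_N)/(-\bar e)\to1$ in probability. On the event $y_N\in Y_N$, (A) and (7) therefore give

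$$v_N\geqslant v-\lambda\bar e-\lambda br-o_P(r).$$

Since $b<b''$, this event has vanishing probability. ∎

**Lemma 6.** *Let $L_1,\dots,L_K$ be coordinates of a multinomial vector with $M$ trials. Suppose that their means satisfy $\mu_j=N^{1/2+o(1)}$ and $\mu_j=o(M)$, uniformly in $j$. Fix $b>0$ and a sign. Each event*

$$\pm(L_j-\mu_j)\geqslant b(\mu_j\log N)^{1/2}$$

*has probability $N^{-b^2/2+o(1)}$. The probability that none of them occurs is at most $\exp(-KN^{-b^2/2+o(1)})$.*

*Proof.* The first assertion is the moderate deviation estimate for the binomial law, which follows from Stirling's formula. Multinomial coordinates are negatively associated [9]. So the probability that none of the events occurs is at most the product of the probabilities of their complements. ∎

*Proof of (6).* Fix $0<\kappa<1/8$ and put $I=[\bar u-N^{-3/8},\bar u+N^{-3/8}]$. We first reduce the fluctuations to multinomial counts. Consider points $y$ with $W\subset I$ and $|t|\leqslant2N^{-1/2}\log N$.

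Call $\xi^k_1$ a *junction* if $\xi^k\in A_1$. The rectangle in (14) differs from $\{z\in A_1:z_1\in W\}$ only inside a rectangle of probability $O(t^2)$. Hence $\nu(W)=|t|+O(t^2)$. By Lemma 1d, with high probability and uniformly in $y$,

$$N\big(e_N(y)-e_N(\bar y)\big)=\operatorname{sgn}(t)\big(\#\{\text{junctions in }W\text{ up to time }N\}-N\nu(W)\big)+O(\log^2N).$$

Cut the chain after each point outside $A_1$. The complete pieces are independent and identically distributed, and their lengths have an exponential tail. Put $p_*=1-F(A_1)$. The mean length of a piece is $1/p_*$, and its mean number of junctions in $W$ is $\nu(W)/p_*$.

Take the first $M=\lfloor p_*N\rfloor$ complete pieces. Let $L(W)$ be the number of those whose first junction in $I$ exists and lies in $W$. For disjoint intervals these counts are multinomial. They differ from the junction counts above for two reasons.

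1. The $M$ pieces do not occupy exactly the times $1,\dots,N$. With high probability the difference is confined to the times within $N^{1/2}\log N$ of $1$ or of $N$. By the bounded conditional density, the number of first coordinates in $W$ at these times is dominated by a binomial variable with mean $O(\log^2N)$.

2. A piece may have several junctions in $I$. Junctions increase within a piece, so every omitted junction in $W$ immediately follows a junction in $I$. Separate odd and even times up to $2N$. The number of omitted junctions is then bounded by a sum of two variables, each dominated by a binomial variable with mean $O(N|I||W|)\leqslant N^{1/8+o(1)}$.

Cover $I$ by intervals of length $N^{-1/2}\log N$ and apply binomial tail bounds to each. With high probability both errors are $O(N^{1/6})$, uniformly in $W$. The estimate of the mean in 2 also gives $EL(W)=N|t|+O(N^{1/6})$. Therefore, with high probability and uniformly in $y$,

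$$N\big(e_N(y)-e_N(\bar y)\big)=\operatorname{sgn}(t)\big(L(W)-EL(W)\big)+O(N^{1/6}).\tag{16}$$

The remainder is negligible compared with $Nr(t)\geqslant N^{1/4}$.

Choose $b,b'>0$ with

$$\tfrac14-2\kappa<b^2<b'^2<\tfrac14-\tfrac\kappa2.$$

Put $Y_N=\{y\in R:\|y-\bar y\|\leqslant N^{-3/8-\kappa}\}$ and $K=\lceil N^{1/8-\kappa/4}\rceil$.

To verify (A), round $u$ and $u'$ to a grid of mesh $N^{-1/2}\log^{-4}N$. For $t\in T_N$ this changes $t$ by a factor $1+o(1)$. By Lemma 1d it changes $e_N$ by $o(N^{-3/4})$. There are $N^{1/8-\kappa+o(1)}$ grid points to consider, and $b^2/2>1/8-\kappa$. So (A) follows from (16), a union bound and Lemma 6, applied with a constant slightly smaller than $b$.

To verify (B), apply Lemma 6 to the intervals $W(y^{t,j})$, $j\leqslant K$, with a constant slightly larger than $b'$. Since $b'^2/2<1/8-\kappa/4$, the failure probability for a fixed $t$ is at most $\exp(-N^c)$. There are fewer than $N$ values of $t$, so (B) follows from (16).

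By Lemma 5, $\|y_N-\bar y\|>N^{-3/8-\kappa}$ with high probability. Since $f$ is Lipschitz near $\bar x$ and $\kappa$ is arbitrarily small, (6) follows. ∎

*Proof of Theorem 6.* We keep the cancellation along $\Gamma$ and add clusters of junctions. The clusters enlarge the fluctuations at the relevant scale only near $\bar y$.

*Step 1: the sample.* For $U\in[0,a_1]$, the *pair with junction $U$* consists of the points $(U,V_2)$ and $(V_1,\gamma(U))$, where the $V_i$ are independent and uniform on $[a_i,c_i]$. For $y=(u,\gamma(u'))\in R$, the number of points of the pair that dominate $y$ is

$$1\{U\geqslant u\}+1\{U\leqslant u'\}.\tag{17}$$

Let $F''$ be the average of the laws of the two points when $U$ is uniform. It has a bounded density. Its orthant probability $G''$ satisfies $G''(y)=\frac12+(u'-u)/(2a_1)$ on $R$.

Fix $\theta\in(0,1/2)$ so small that $F'=(F-\theta F'')/(1-\theta)$ satisfies i. Its orthant probability $G'$ is constant on $\Gamma$, so $\Gamma$ is a level curve of $F'$. Let $\xi'$ be the corresponding level chain. These choices do not depend on $\kappa$ or on the integer $m$ introduced next.

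Divide $[0,a_1]$ into cells by the points

$$\bar u-\bar u\,j^{-1/\kappa},\qquad\bar u+(a_1-\bar u)j^{-1/\kappa},\qquad j=1,2,\dots$$

A cell containing a point at distance $\varrho$ from $\bar u$ has length between constant multiples of $\varrho^{1+\kappa}$. These constants depend on $\kappa$.

To form a *group*, choose a cell with probability proportional to its length. Then choose $m$ independent uniform junctions in this cell and list the corresponding $m$ pairs. Concatenate independent groups and shift by a uniform phase modulo $2m$. This gives a stationary sequence $\xi''$ with marginal law $F''$, which we take independent of $\xi'$.

At each time toss an independent coin. With probability $\theta$ take the next term of $\xi''$, and otherwise take the next term of $\xi'$. The resulting stationary sample has marginal law $F$.

This sample is a function of a Markov chain whose state consists of the state of $\xi'$, the current group, the position in that group and the last coin. From any state, a suitable sequence of $2m+2$ coins first advances $\xi''$ to the start of a new group and then advances $\xi'$ at least twice. The minorisation found for the level chain therefore gives a Doeblin condition for the $(2m+2)$-step transition law. Thus the sample is geometrically mixing.

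*Step 2: reduction to groups.* Let $N''$ of the first $N$ points come from $\xi''$, and put $N'=N-N''$. Let $M$ be the number of complete groups among these $N''$ points. We condition on the coins and the phase. With high probability,

$$|N''-\theta N|\leqslant N^{1/2}\log N,\qquad\theta N/4\leqslant mM\leqslant N.$$

Let $e',e''$ denote the empirical errors of the two subsamples. Then

$$Ne_N=N'e'+N''e''+(N''-\theta N)(G''-G').$$

For $W\subset[0,a_1]$, let $D(W)$ be the number of junctions of the complete groups in $W$, minus its mean $mM|W|/a_1$.

Subtract the displayed identity at $\bar y$ from the identity at $y\in R$ with $t\in T_N$. The first term is controlled by (15) for $\xi'$. By (17), the second is $\operatorname{sgn}(t)D(W)+O(m)$. The third is $O(\log^2N)$. So, with high probability and uniformly in such $y$,

$$\big|N(e_N(y)-e_N(\bar y))-\operatorname{sgn}(t)D(W)\big|\leqslant C_1Nr(t),\tag{18}$$

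where $C_1$ does not depend on $m$.

*Step 3: points far from $\bar y$.* Put $Y_N=\{y\in R:\|y-\bar y\|\geqslant N^{-1/2+\kappa}\}$. Let $y\in Y_N$ and $t\in T_N$. Every cell meeting $W$ has length at least

$$d=cN^{(-1/2+\kappa)(1+\kappa)},$$

and $d\geqslant m|W|$ for large $N$. The number of junctions of one group in $W$ is at most $m$. Its second moment is at most

$$\frac{m|W|}{a_1}\Big(1+\frac{m|W|}{d}\Big)\leqslant\frac{2m|W|}{a_1}.$$

Apply Bernstein's inequality to intervals with endpoints on a grid of mesh $1/N$, and enclose $W$ between two of them. With high probability $|D(W)|\leqslant C_2Nr(t)$ for all such $y$. The constant $C_2$ does not depend on $m$, because $mM\leqslant N$ and the additional term $O(m\log N)$ is negligible. By (18), condition (A) holds with $b=C_1+C_2$.

*Step 4: points near $\bar y$.* Put $K=\lceil N^{\kappa/5}\rceil$ and fix $t\in T_N$. For large $N$ the intervals $W_j=W(y^{t,j})$, $j\leqslant K$, lie within $N^{-1/2+\kappa/4}$ of $\bar u$. The cells meeting them have length at most

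$$CN^{(-1/2+\kappa/4)(1+\kappa)}\leqslant N^{-1/2-\kappa/8}.$$

Let $W_j^\circ$ be the union of the cells contained in $W_j$. Then $|W_j\setminus W_j^\circ|\leqslant2N^{-1/2-\kappa/8}$. By Bernstein's inequality, outside an event of probability $\exp(-N^c)$,

$$|D(W_j\setminus W_j^\circ)|\leqslant N^{1/4-\kappa/20}\quad\text{for all }j\leqslant K.$$

Further, $D(W_j^\circ)=m(L_j-EL_j)$, where $L_j$ counts the groups whose cell lies in $W_j^\circ$. These counts are multinomial, with $EL_j=N^{1/2+o(1)}$ and $EL_j\geqslant cN|t|/m$.

Apply Lemma 6 with the constant $(\kappa/5)^{1/2}$. Outside an event of probability $\exp(-N^c)$, some $j\leqslant K$ satisfies

$$\operatorname{sgn}(t)D(W_j)\geqslant c_*(m\kappa)^{1/2}Nr(t),$$

where $c_*>0$ does not depend on $m$. Take a union bound over the multiples of $1/N$ in $T_N$ and use (18). Condition (B) holds with $b'=c_*(m\kappa)^{1/2}-C_1$.

Now fix $m$ so large that $b'>b$. By Lemma 5, $\|y_N-\bar y\|<N^{-1/2+\kappa}$ with high probability. Lemma 3 transfers this bound to $x_N$. ∎

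## 5. Conclusion

For problems satisfying i–iii, an admissible sample can enlarge the interval for $\beta$ in (2) beyond that of an independent sample exactly when there are two constraints. The improvement concerns the solution only. By Theorem 2, the error of the optimal value has order $N^{-1/2}$ for every admissible sample.

The samples constructed here require knowledge of $F$, so they belong to simulation and not to estimation of an unknown law. The samples of Theorem 6 also use $\bar y$. They show that the restriction of Theorem 3 has no analogue for two constraints below the exponent $1$.

The exponent $3/4$ is exact for the level chain. We have not decided whether some other admissible sample, depending only on $F$ and $\alpha$, has a larger exponent for all problems with two constraints that satisfy ii and iii.
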